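\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{times,geometry,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbf E}
\renewcommand{\Pr}{\mathbf P}
\newcommand{\vone}{\mathbf 1}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\assumption}[1]{\textbf{\textit{(A#1)}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A Short Proof of Perfect Spectral Clustering with Discrete Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hehir, Niu and Slavkovi\'c showed that a spectral algorithm exactly recovers the latent communities of a sparse block model whose edge probabilities also depend on discrete node covariates. Their argument rests on the limit theory of generalized random dot product graphs. We give a short, self-contained proof that uses none of that theory. One count of walks controls the noise, a geometric series turns this control into separation of the embedded nodes, and a quadratic identity aligns the labels across covariate values. The proof also needs weaker hypotheses: the expected degree only has to grow faster than $\log n$, and the latent block matrix only has to have distinct rows.
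\end{abstract}

\section{Introduction}

Two people may be likely to form a tie because they share a recorded attribute, or because they belong to a group that nobody has recorded. A clustering of the network will generally reflect both causes. To find the unrecorded groups, one has to tell the two apart.

Hehir, Niu and Slavkovi\'c \cite{hns} do this for the additive-covariate stochastic block model (ACSBM), which we recall in Section~\ref{sec:model}. Their algorithm, restated in Section~\ref{sec:procedure}, embeds the network spectrally, clusters the nodes separately at each covariate value, and then matches the clusters to one another. Their main theorem says that under the log link, with polylogarithmic degrees, every node is classified correctly with probability tending to one. This paper gives a simpler proof. The results are stated in Section~\ref{sec:results}, their scope is discussed in Section~\ref{sec:discussion}, and complete proofs are in Appendix~\ref{appendix}. All references to \cite{hns} are to the arXiv version.

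\textbf{Related Work.} Spectral methods for the ACSBM were studied earlier in \cite{mele,mu}. For exact recovery, the central difficulty is to control every row of the embedding at once. One approach is the leave-one-out method \cite{afwz}, which reaches logarithmic degrees. Uniform consistency for generalized random dot product graphs at degree $\omega(\log n)$ is also known \cite{lww}, so we claim no novelty for that range of degrees.

We follow another approach, which expands an eigenvector in powers of the noise and bounds those powers by moments. It is used by Erd\H os, Knowles, Yau and Yin \cite[Lemma~7.10]{ekyy} and developed in \cite{jn,ebw,ctp,ccf}. Taking the order of the moment inversely proportional to the power is a device from this literature; see \cite{jn}. The closest argument to our treatment of the embedding is that of Cape, Tang and Priebe \cite{ctp}, who use the same series. They take a spectral norm bound and a bound on powers as two separate inputs, and then align sample and population eigenvectors through the Davis--Kahan theorem. Our separation step uses a projection inequality found in \cite{vu,mz}, and our $K$-means step is the standard one \cite{lyz}.

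From \cite{hns} itself we keep the ideas behind the matching step: the block matrix is a Kronecker product, the matching objective depends on its matrix absolute value, and the absolute values of the covariate factors have positive entries. We reprove what we use.

\textbf{Contribution.} The proof in \cite{hns} imports a uniform consistency theorem for the embedding and a bound on an indefinite orthogonal alignment, both from \cite{rctp}. It also imports asymptotic normality of block model estimators \cite{bickel} and a Lipschitz inequality for the matrix absolute value \cite{bhatia}. We dispense with all four, by means of three simplifications.
\begin{enumerate}
\item We never estimate latent positions. Each sample eigenvector is compared with its own image under the edge probability matrix, which is automatically constant on blocks. Population eigenvectors, alignment matrices and the Davis--Kahan theorem do not appear.
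\item A single crude count, which looks only at a spanning tree of a family of walks, bounds both the powers of the noise and its spectral norm. No matrix concentration theorem is needed.
\item Matching is a minimization over a fixed finite set, so it suffices to compute the limit of the objective. One identity shows that this limit has a unique minimizer.
\end{enumerate}
The only outside tools are the inequalities of Markov and Chebyshev and the textbook linear algebra recalled in Appendix~\ref{app:prelim}.

\textbf{Notation.} We write $[n]=\{1,\dots,n\}$, and $S_{[K]}$ for the permutations of $[K]$. The vector $\vone_S$ is the indicator of a set $S$, the vector $e_k$ is a standard basis vector, and $J$ is a square matrix of ones. The norm $\|\cdot\|_2$ is Euclidean for vectors and spectral for matrices, $\|\cdot\|_\infty$ is the largest absolute entry of a vector, and $\|\cdot\|_F$ is the Frobenius norm. The singular values of $A$ are $s_1(A)\ge s_2(A)\ge\cdots$. For symmetric $A$ we put $|A|=\sqrt{A^2}$, while $\exp(A)$ is taken entry by entry. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on the fixed model parameters.

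\section{Network Model and Representation}
\label{sec:model}

Fix integers $M\ge1$ and $K,L_1,\dots,L_M\ge2$. Let $\cZ=[L_1]\times\dots\times[L_M]$ and $\tilde L=|\cZ|$. Node $i\in[n]$ has a latent community $\theta_i\in[K]$ and observed covariates $Z_i\in\cZ$. We state the model for the log link, which is the case analyzed in \cite{hns}.

\begin{definition}
Let $B_0\in\R^{K\times K}$ be symmetric, $\beta\in\R^M$ and $\alpha_n\in(0,1]$. Given $\theta$ and $Z$, an ACSBM network is a symmetric matrix $Y\in\{0,1\}^{n\times n}$ with zero diagonal and independent entries above the diagonal, where
$$
\Pr(Y_{ij}=1)=\alpha_n\exp\Big((B_0)_{\theta_i\theta_j}+\sum_{m=1}^M\beta_m\,\mathbb I(Z_{im}=Z_{jm})\Big).
$$
The parameters must be such that the right side never exceeds one.
\end{definition}

Call $\tilde\theta_i=(\theta_i,Z_i)$ the \emph{type} of node $i$. The sets $\cC_a=\{i:\tilde\theta_i=a\}$, for $a\in[K]\times\cZ$, are the \emph{subcommunities}. Put
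$$
G=\exp(B_0),\qquad H_m=J+(e^{\beta_m}-1)I\in\R^{L_m\times L_m},\qquad H=H_1\otimes\dots\otimes H_M .
$$
The exponential of a sum factors, so nodes of types $(k,z)$ and $(k',z')$ are joined with probability $\alpha_nG_{kk'}H_{zz'}$. Thus $Y$ is a stochastic block model on the subcommunities, with block matrix
$$
\tilde B=\alpha_n\,G\otimes H .
$$
We write $Y=P+E$, where $P_{ij}=\tilde B_{\tilde\theta_i\tilde\theta_j}$ for all $i$ and $j$, including $i=j$.

\section{Spectral Clustering Procedure}
\label{sec:procedure}

Algorithm~\ref{alg} is the procedure of \cite{hns}. Part~1 finds the communities at each covariate value, under labels that are unrelated from one value to the next. Parts~2 and~3 translate these labels into those used at the reference value $z_0=(1,\dots,1)$.

\begin{algorithm}[ht]
\caption{Spectral clustering of the ACSBM \cite{hns}}
\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $Y$, $Z$, $K$ and a dimension $d$.
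\STATE \textbf{Part 1.} Let the diagonal matrix $\Lambda$ hold the $d$ eigenvalues of $Y$ of largest magnitude, and let $U$ hold corresponding orthonormal eigenvectors. Let $\hat X_i$ be row $i$ of $\hat X=U|\Lambda|^{1/2}$. For each $z\in\cZ$, divide the points $\{\hat X_i:Z_i=z\}$ into $K$ clusters, with labels $\hat\theta_z(i)\in[K]$.
\STATE \textbf{Part 2.} Give node $i$ the estimated type $(\hat\theta_{Z_i}(i),Z_i)$. Let $\hat B_{ab}$ be the average of $Y_{ij}$ over pairs $i\ne j$ of estimated types $a$ and $b$, or zero if there are none.
\STATE \textbf{Part 3.} Take an eigendecomposition $\hat B=V\Psi V^T$, and let $\hat x(k,z)$ be row $(k,z)$ of $V|\Psi|^{1/2}$. For each $z$, let $\hat\sigma_z$ minimize $\sum_{k=1}^K\|\hat x(k,z)-\hat x(\sigma(k),z_0)\|_2^2$ over $\sigma\in S_{[K]}$.
\STATE \textbf{Output:} $\hat\theta_i=\hat\sigma_{Z_i}(\hat\theta_{Z_i}(i))$ for $i\in[n]$.
\end{algorithmic}
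\end{algorithm}

\begin{remark}
The objective printed in \cite{hns} applies $\sigma$ to the label at $z$ instead of the label at $z_0$. It selects the same matching, but records it as the inverse permutation, which must then be inverted in the output line. We have corrected this slip, which has no effect when $K=2$.
\end{remark}

\begin{remark}
\label{rem:d}
We take $d=\rank(\tilde B)$. This is the dimension covered by the analysis in \cite{hns}, since the theorem of \cite{rctp} used there requires latent positions that span $\R^d$. It equals $K\tilde L$ when $G$ is invertible and every $\beta_m\ne0$. We allow any of the $\beta_m$ to vanish.
\end{remark}

\section{Consistency Results}
\label{sec:results}

Theorems~\ref{thm:balls}--\ref{thm:match} treat the three parts of the algorithm and are numbered as in \cite{hns}. Theorem~\ref{thm:main} combines them.

\textbf{Setting.} The types are drawn independently from a distribution $\Pr_{\theta Z}$ on $[K]\times\cZ$, and $Y$ is then drawn from the ACSBM. Only $\alpha_n$ varies with $n$.

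\textbf{Assumptions.} We work throughout under the following conditions.
\begin{itemize}
\item[\assumption{1}] $n\alpha_n/\log n\to\infty$.
\item[\assumption{2}] The rows of $B_0$, or equivalently those of $G$, are distinct.
\item[\assumption{3}] Every type has positive probability under $\Pr_{\theta Z}$.
\end{itemize}
These follow from the assumptions of \cite{hns}, which are that $n\alpha_n/\log^{4c}n\to\infty$ for a certain $c>1$, that $G$ is invertible, and \assumption{3}. Condition \assumption{2} cannot be dropped, because $Y$ carries no information on the split between two communities with equal rows.\footnote{Theorem~1 of \cite{hns} lists no condition on $B_0$. Its proof uses that the latent positions at a given covariate value are distinct, which is exactly our \assumption{2}.}

We start with the lemma that controls the noise. It says that applying $E$ repeatedly to the indicator of a subcommunity costs a factor $O(\sqrt{n\alpha_n\log n})$ per step, even in the maximum norm.

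\begin{lemma}
\label{lem:walks}
Let $n\ge2$, and let $E$ be a symmetric $n\times n$ random matrix with entries in $[-1,1]$ and nonrandom diagonal. Suppose its entries above the diagonal are independent, with mean zero and variance at most $p\le1$. Put $\ell=\lceil\log n\rceil$ and $\rho=2e^5\sqrt{\ell np}$, and suppose $np\ge4\ell$. Fix a partition of $[n]$. With probability at least $1-2\ell/n^2$,
$$
\|E\|_2\le\rho\qquad\text{and}\qquad\|E^h\vone_S\|_\infty\le\rho^h\quad\text{for every $h\ge1$ and every part $S$.}
$$
\end{lemma}

The leading eigenvalues of $Y$ have order $n\alpha_n$, which dominates $\rho$. Summing a geometric series then shows that the embedding is nearly constant on each subcommunity.

\begin{theorem}
\label{thm:balls}
Let $d=\rank(\tilde B)$. There are constants $C_1,C_2>0$ such that, with probability tending to one, there exist points $\mu_a\in\R^d$, $a\in[K]\times\cZ$, with
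$$
\max_{i\in[n]}\|\hat X_i-\mu_{\tilde\theta_i}\|_2\le r:=C_1\sqrt{\frac{\log n}{n}},
\qquad
\min_{z,\ k\ne k'}\|\mu_{(k,z)}-\mu_{(k',z)}\|_2\ge\delta:=C_2\sqrt{\alpha_n}.
$$
Since $r/\delta\to0$, for large $n$ the $K$ communities at each covariate value lie in $K$ disjoint balls of radius $r$.
\end{theorem}

Say that \emph{Part~1 succeeds} if there are permutations $\tau_z\in S_{[K]}$, possibly depending on the data, such that $\hat\theta_z(i)=\tau_z(\theta_i)$ whenever $Z_i=z$. In that case let $T$ be the permutation matrix with $Te_{(k,z)}=e_{(\tau_z(k),z)}$, and otherwise let $T=I$. The next two theorems do not depend on $d$ or on how the labels $\hat\theta_z$ were obtained.

\begin{theorem}
\label{thm:B}
If Part~1 succeeds with probability tending to one, then
$$
\alpha_n^{-1}\|\hat B-T\tilde BT^{-1}\|_F=O_P\Big(\frac1{n\sqrt{\alpha_n}}\Big).
$$
\end{theorem}

Under the degree assumption of \cite{hns}, this bound is $o_P(1/\sqrt{n\log^cn})$, the rate stated there. For the matching we only need it to tend to zero.

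\begin{theorem}
\label{thm:match}
If Part~1 succeeds with probability tending to one, then with probability tending to one, $\hat\sigma_{Z_i}(\hat\theta_{Z_i}(i))=\tau_{z_0}(\theta_i)$ for all $i\in[n]$.
\end{theorem}

Any clustering rule that identifies the balls of Theorem~\ref{thm:balls} therefore gives exact recovery. We verify this for $K$-means.

\begin{theorem}[Perfect clustering]
\label{thm:main}
Run Algorithm~\ref{alg} with $d=\rank(\tilde B)$ and with $K$-means in Part~1. With probability tending to one, there is a permutation $\tau\in S_{[K]}$ such that $\hat\theta_i=\tau(\theta_i)$ for all $i\in[n]$.
\end{theorem}

\section{Discussion}
\label{sec:discussion}

Clustering requires the embedded subcommunities to be tight and far apart, but it does not require knowing where they are. Letting the centers $\mu_a$ depend on the network is what removes the indefinite orthogonal group from the argument. In exchange, we say nothing about the limiting distribution of the embedding, for which \cite{rctp} remains the reference.

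The rank of $\tilde B$ need not be known. By \eqref{eq:spectrum} below, with probability tending to one it equals the number of eigenvalues of $Y$ of magnitude above $\|Y\|_2^{3/4}\log^{1/4}n$, since this threshold is both $\omega(\rho)$ and $o(n\alpha_n)$.

Two suggestions made without proof in \cite{hns} remain unproved here. One is to use $d=K\tilde L$ even when this exceeds the rank, which calls for control of eigenvectors that carry only noise; see \cite{tl}. The other is to allow general link functions, for which the Kronecker structure used in Part~3 is lost.

\appendix

\section{Appendix}
\label{appendix}

\subsection{Preliminaries}
\label{app:prelim}

We use two consequences of the min--max principle for singular values \cite[Chapter~III]{bhatia}. The first is Weyl's inequality, $|s_j(A+A')-s_j(A)|\le\|A'\|_2$. The second is that $s_j(\Gamma A)\ge\kappa\,s_j(A)$ whenever $\|\Gamma x\|_2\ge\kappa\|x\|_2$ for all $x$.

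For symmetric $A$, the matrix $|A|$ is obtained by replacing each eigenvalue by its absolute value. Hence $x^T|A|x>0$ unless $Ax=0$. The map $A\mapsto|A|$ commutes with orthogonal conjugation, and $|A\otimes A'|=|A|\otimes|A'|$, as one sees by diagonalizing both factors. It is continuous because $t\mapsto|t|$ is a uniform limit of polynomials on bounded intervals.

Let $\gamma=\frac12\min_a\Pr_{\theta Z}(a)$, which is positive by \assumption{3}. By Chebyshev's inequality, with probability tending to one,
\begin{equation}
\label{eq:sizes}
|\cC_a|\ge\gamma n\quad\text{for every type }a.
\end{equation}
From now on we condition on types satisfying \eqref{eq:sizes} and take $n$ large. All bounds are uniform over such types, so the conclusions also hold unconditionally.

\subsection{Proofs of Results}

\subsubsection{Consistency of Part 1}

\begin{proof}[Proof of Lemma~\ref{lem:walks}]
Fix $i\in[n]$, any set $S\subseteq[n]$, and $1\le h\le\ell$. Put $q=2\lceil\ell/h\rceil$ and $N=qh$, so that $2\ell\le N\le4\ell\le np$. Expand $\big((E^h\vone_S)_i\big)^q$ as a sum over $q$-tuples of $h$-step walks from $i$ to $S$, where a step may stay in place. Each tuple contributes the product of the $N$ entries of $E$ along its steps.

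Consider a tuple that visits $v$ nodes other than $i$. Its steps form a connected undirected graph, which has a spanning tree with $v$ edges. If some tree edge is traversed only once, the product has mean zero. Otherwise $v\le N/2$, and the absolute value of the product is at most the product of $E_{jj'}^2$ over the tree edges $\{j,j'\}$, whose mean is at most $p^v$.

For a given $v\le N/2$ there are at most $\binom nv(v+1)^N\le N^Nn^v/v!$ tuples: choose the nodes, and then the endpoint of each step. Since $np\ge N$,
$$
\Ex\big[\big((E^h\vone_S)_i\big)^q\big]
\le N^N\sum_{v\le N/2}\frac{(np)^v}{v!}
\le N^N\Big(\frac{np}N\Big)^{N/2}\sum_{v\ge0}\frac{N^v}{v!}
=\big(e\sqrt{Nnp}\big)^N\le(\rho/e^4)^N .
$$
As $q$ is even, Markov's inequality gives
\begin{equation}
\label{eq:entry}
|(E^h\vone_S)_i|\le(\rho/e^2)^h
\end{equation}
except with probability at most $e^{-2N}\le n^{-4}$. So with probability at least $1-2\ell/n^2$, the bound \eqref{eq:entry} holds for all $i$, all $h\le\ell$, and all of the at most $2n$ sets $S$ that are parts or singletons.

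The singletons bound every entry of $E^\ell$. Hence $\|E\|_2^\ell=\|E^\ell\|_2\le n(\rho/e^2)^\ell\le(\rho/e)^\ell$, that is, $\|E\|_2\le\rho/e$. For the remaining powers $h>\ell$, we get $\|E^h\vone_S\|_\infty\le\sqrt n\,(\rho/e)^h\le\rho^h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:balls}]
Put $\Delta=n\alpha_n$. Apply Lemma~\ref{lem:walks} to $E=Y-P$ and the subcommunities, with $p=\max_{a,b}\tilde B_{ab}=\Theta(\alpha_n)$. By \assumption{1}, we have $np\ge4\ell$ and $\rho=\Theta(\sqrt{\Delta\log n})=o(\Delta)$. We work on the event of the lemma, and the rest of the argument is deterministic.

\emph{Eigenvalues.} We have $P=\Gamma\tilde B\Gamma^T$, where $\Gamma$ has columns $\vone_{\cC_a}$, and $\|\Gamma x\|_2\ge\sqrt{\gamma n}\,\|x\|_2$ by \eqref{eq:sizes}. So $P$ has rank $d$, and $\gamma\Delta\,s_d(G\otimes H)\le s_d(P)\le s_1(P)\le np$. Weyl's inequality gives
\begin{equation}
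\label{eq:spectrum}
s_1(Y),\dots,s_d(Y)=\Theta(\Delta),\qquad s_{d+1}(Y)\le\rho .
\end{equation}

\emph{Centers.} In the identity $\hat X=YU\Lambda^{-1}|\Lambda|^{1/2}$, replace $Y$ by $P$ and keep everything else:
$$
X=PU\Lambda^{-1}|\Lambda|^{1/2}.
$$
Row $i$ of $P$ depends on $i$ only through $\tilde\theta_i$. The same is therefore true of row $i$ of $X$, and we call this row $\mu_{\tilde\theta_i}$.

\emph{Radius.} Let $u$ be a column of $U$, with eigenvalue $\lambda$. Then $(\lambda I-E)u=Pu$ and $|\lambda|\ge2\rho$, so
$$
u-\lambda^{-1}Pu=\sum_{h\ge1}\lambda^{-h-1}E^hPu .
$$
Whatever the unit vector $u$ is, $Pu=\sum_aw_a\vone_{\cC_a}$ for some scalars with $|w_a|\le p\sqrt n$. Thus the lemma applies to each term, and
$$
|\lambda|^{1/2}\,\|u-\lambda^{-1}Pu\|_\infty
\le\frac{K\tilde L\,p\sqrt n}{|\lambda|^{1/2}}\sum_{h\ge1}\Big(\frac\rho{|\lambda|}\Big)^h
=O\Big(\frac{\alpha_n\sqrt n\,\rho}{\Delta^{3/2}}\Big)
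=O\Big(\sqrt{\frac{\log n}n}\Big).
$$
This bounds every entry of $\hat X-X$. There are $d\le K\tilde L$ columns, so the first claim follows.

\emph{Separation.} Let $a=(k,z)$ and $b=(k',z)$ with $k\ne k'$. Put $x=\vone_{\cC_a}/|\cC_a|-\vone_{\cC_b}/|\cC_b|$, so that $\mu_a-\mu_b=X^Tx$ and $\|x\|_2=O(1/\sqrt n)$. The entries of $Px$ are
$$
(Px)_j=\alpha_n(G_{\theta_jk}-G_{\theta_jk'})H_{Z_jz}.
$$
By \assumption{2}, these have magnitude $\Omega(\alpha_n)$ on at least one whole subcommunity. Hence $\|Px\|_2=\Omega(\Delta/\sqrt n)$. On the other hand, $P=Y-E$ and \eqref{eq:spectrum} give
$$
\|(I-UU^T)Px\|_2\le\big(s_{d+1}(Y)+\|E\|_2\big)\|x\|_2\le2\rho\|x\|_2=o(\Delta/\sqrt n).
$$
So $\|U^TPx\|_2=\Omega(\Delta/\sqrt n)$, and $\|X^Tx\|_2\ge s_1(Y)^{-1/2}\|U^TPx\|_2=\Omega(\sqrt{\alpha_n})$.
\end{proof}

\subsubsection{Consistency of Part 2}

\begin{proof}[Proof of Theorem~\ref{thm:B}]
Let $\bar B$ be the matrix that Part~2 would compute from the true types. By \eqref{eq:sizes}, each $\bar B_{ab}$ is an average of $\Theta(n^2)$ independent Bernoulli variables with mean $\tilde B_{ab}$, so its variance is $O(\alpha_n/n^2)$. Chebyshev's inequality gives
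\begin{equation}
\label{eq:oracle}
\|\alpha_n^{-1}\bar B-G\otimes H\|_F=O_P\Big(\frac1{n\sqrt{\alpha_n}}\Big).
\end{equation}
When Part~1 succeeds we have $\hat B=T\bar BT^{-1}$, and conjugation by $T$ preserves the Frobenius norm.
\end{proof}

\subsubsection{Consistency of Part 3}

\begin{proof}[Proof of Theorem~\ref{thm:match}]
When Part~1 succeeds, put $y(k,z)=\alpha_n^{-1/2}\,\hat x(\tau_z(k),z)$. The Gram matrix of these vectors is $\alpha_n^{-1}T^{-1}|\hat B|T=|\alpha_n^{-1}\bar B|$. By \eqref{eq:oracle} and continuity, it tends to $|G|\otimes|H|$ in probability.

The objective of Part~3 at $\sigma$ equals $\alpha_nf_z(\tau_{z_0}^{-1}\circ\sigma\circ\tau_z)$, where $f_z(\pi)=\sum_k\|y(k,z)-y(\pi(k),z_0)\|_2^2$. When the squares are expanded and summed, only the cross terms depend on $\pi$. Therefore
\begin{equation}
\label{eq:gap}
\begin{aligned}
f_z(\pi)-f_z(\id)\ \overset{P}{\longrightarrow}\ &2\,|H|_{zz_0}\sum_k\big(|G|_{kk}-|G|_{k\pi(k)}\big)\\
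&=|H|_{zz_0}\sum_k(e_k-e_{\pi(k)})^T\,|G|\,(e_k-e_{\pi(k)}).
\end{aligned}
\end{equation}
For $\pi\ne\id$ the last sum is positive, because \assumption{2} gives $G(e_k-e_{\pi(k)})\ne0$ whenever $\pi(k)\ne k$.

The factor $|H|_{zz_0}$ is positive too. With $b=e^{\beta_m}-1>-1$, the matrix $H_m$ has eigenvalue $L_m+b>0$ on constant vectors and eigenvalue $b$ on their orthogonal complement. So
$$
|H_m|=|b|\,I+\frac{L_m+b-|b|}{L_m}\,J .
$$
Since $L_m+b-|b|>L_m-2\ge0$, all entries of $|H_m|$ are positive, and so are those of $|H|=|H_1|\otimes\dots\otimes|H_M|$.

There are finitely many pairs $(z,\pi)$. By \eqref{eq:gap}, with probability tending to one the identity is the unique minimizer of every $f_z$. Then $\hat\sigma_z\circ\tau_z=\tau_{z_0}$ for all $z$, which is the claim.
\end{proof}

\subsubsection{Perfect Clustering}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event of Theorem~\ref{thm:balls} and fix $z$. The $K$-means rule chooses $K$ centers to minimize the sum of squared distances from the points to their nearest centers, and labels each point by its nearest center. The choice $\mu_{(1,z)},\dots,\mu_{(K,z)}$ costs at most $nr^2$. A choice with no center within $\delta/4$ of some $\mu_{(k,z)}$ costs at least $\gamma n(\delta/4-r)^2$, which is larger because $r/\delta\to0$.

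So each of the $K$ disjoint balls of radius $\delta/4$ about the points $\mu_{(k,z)}$ contains exactly one optimal center. A point $\hat X_i$ with $Z_i=z$ is within $\delta/4+r$ of the center in its own ball, and at least $3\delta/4-r$ from every other center. Hence Part~1 succeeds, and Theorem~\ref{thm:match} gives the result with $\tau=\tau_{z_0}$.
\end{proof}

\end{document}
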